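# Exact Error Exponents for Dynamic Classification of Gaussian Multivariate Locally Stationary Wavelet Processes with Drifting Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic classification assigns a class to each time point of a signal whose class changes over time. For Multivariate Locally Stationary Wavelet processes, Park, Eckley and Ombao showed that the probability of misclassifying a given point tends to zero when the signal is stationary within each class. We find the best possible exponential rate, and we drop stationarity within classes. A class may be any closed set of spectra, for example all spectra with a given coherence, and the true spectrum may drift inside this set in an unknown way. We assume that the signal is Gaussian, that the spectra lie under a known summable envelope and are nondegenerate at one scale, and that their total variation over $T$ observations has a known bound of order $o(T)$. Under these assumptions we characterise all error exponents that a single rule can attain, as functions of the class and of the positions of the neighbouring switches. For two channels with a common unknown spectral shape and unknown gains in a sufficiently wide bounded range, the minimax error on a known run of $n$ observations is $\cosh(\Delta/2)^{-n+o(n)}$, where $\Delta$ is the Fisher-z distance between the two class coherences.

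**Keywords:** Wavelets; Local stationarity; Coherence; Composite hypotheses; Error exponents.

## 1 Introduction

This article concerns the accuracy with which the current class of a multivariate signal can be identified. Most supervised methods give one label to a whole series. Examples are the spectral methods of [12], the wavelet methods of [7, 14] and the recent autoregressive methods of [4, 21]. Park, Eckley and Ombao [19] instead label each time point, using the wavelet coherence of the model in [18]. An online version appears in [26].

The main result of [19], their Proposition 1, is that the probability of a wrong label at a fixed rescaled time tends to zero. Its proof is a mean and variance calculation under a Gaussian approximation to the transformed coherence. It yields a bound of order $1/M_T$, where $M_T=o(T)$ is a smoothing bandwidth, and it assumes one fixed spectrum per class. Yet a main attraction of coherence is that it ignores amplitude. A person wearing an accelerometer may walk more or less vigorously while the activity stays the same. It is therefore natural to ask how small the error can be when only the coherence of each class is known and everything else may drift.

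Exact exponents are available in simpler settings. Tecuapetla-Gómez and Nussbaum [24] obtain the Chernoff and Hoeffding bounds for two completely specified locally stationary Gaussian processes; see also [10]. Parameter-dependent exponents for composite hypotheses are studied in [5, 13], and arbitrarily varying memoryless sources in [8]. A general large-deviation decision theory is developed in [20]. Sharp results on decoding a switching label are given in [11, 17], for observations that are independent given the labels. To our knowledge, no exact exponent has been given for dependent signals with unknown switches and an unknown, drifting spectrum inside each class.

We solve this problem for Gaussian signals satisfying Assumptions 1 and 2 below, which allow long memory and spectral zeros. Proposition 1 gives a necessary and sufficient condition for a collection of error exponents to be attained by one rule. Proposition 2 deduces that the minimax error is $\exp\{-T|w|\Gamma+o(T)\}$ when the class is constant on a rescaled interval $w$. The constant $\Gamma$ is positive exactly when the classes are disjoint. Proposition 3 evaluates $\Gamma$ for separable spectra in terms of Fisher-z distances. The results concern a new rule; we do not compute the exponent of the rule in [19].

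Several ingredients are borrowed. We combine pairwise tests in the manner of [2], weight likelihoods by target exponents as in [5], and count step functions as in [15]. The lower bound uses the tilting argument of [22]. Our determinant lemma is a wavelet counterpart of the locally stationary Szegő formula of [3]. The $\log\cosh$ rate for the correlation of an independent Gaussian sample goes back to Fisher's distribution [6]; see [23].

Section 2 sets out the model, and Section 3 contains the rule and the main results. Three examples are worked out in Section 4, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 The Multivariate Locally Stationary Wavelet Model

Let $\psi_j=(\psi_{j,0},\dots,\psi_{j,N_j-1})$, $j\ge1$, be the discrete non-decimated Daubechies wavelets of [16], each of unit norm, with Fourier transforms $\hat\psi_j$. We observe the $P$-variate signal

$$\mathbf X_t=\sum_{j\ge1}\sum_{k\in\mathbb Z}\mathbf V_j(k)\,\psi_{j,t-k}\,\mathbf z_{j,k},\qquad t=1,\dots,T,$$

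where the $\mathbf z_{j,k}$ are independent $N(0,\mathbf I_P)$ vectors. The law of the signal is determined by the *path* $k\mapsto S(k)=(S_j(k))_{j\ge1}$ of local wavelet spectra $S_j(k)=\mathbf V_j(k)\mathbf V_j(k)^\top$. On an interval $I$ of integers the covariance matrix is

$$\Sigma_I[S]=\sum_{j,k}\psi^I_{jk}(\psi^I_{jk})^\top\otimes S_j(k),\qquad \psi_{jk}^I=(\psi_{j,t-k})_{t\in I}. \tag{1}$$

This is linear in the path and increasing in the positive semidefinite order $\preceq$.

For a sequence $A=(A_j)$ of symmetric matrices put $\|A\|=\sum_j\|A_j\|_{\rm op}$. Fix numbers $0\le\sigma_j\le e_j$, with $\sum_je_j<\infty$ and $\sigma_j>0$ for at least one $j$. The set

$$\mathcal K=\{A:\ \sigma_j\mathbf I\preceq A_j\preceq e_j\mathbf I\text{ for all }j\}$$

is convex and compact. A path is *admissible* if it satisfies the following two assumptions.

**Assumption 1.** $S(k)\in\mathcal K$ for all $k\in\mathbb Z$.

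**Assumption 2.** $\sum_{k=1}^{T-1}\|S(k+1)-S(k)\|\le v_T$, where $v_T=o(T)$ is a given sequence with $v_T\ge3\sum_je_j$.

The lower bound on $v_T$ ensures that three arbitrary jumps are allowed. Paths that are piecewise Lipschitz in rescaled time need only a bounded $v_T$.

The constant path $A$ gives a stationary signal with spectral density $f_A(\omega)=\sum_j|\hat\psi_j(\omega)|^2A_j$. Define

$$h(A)=\frac1{2\pi}\int_{-\pi}^{\pi}\log\det f_A(\omega)\,d\omega,$$

$$\beta_s(A,A')=\tfrac12\big\{h((1-s)A+sA')-(1-s)h(A)-s\,h(A')\big\},\qquad 0\le s\le1 .$$

The integral is finite, because $f_A$ is integrable and dominates a nonzero nonnegative trigonometric polynomial times $\mathbf I$. The function $s\mapsto\beta_s$ is concave and vanishes at $0$ and $1$. Its maximum is the Chernoff information rate between the two stationary signals [12].

## 3 Dynamic Classification

The classes are nonempty closed sets $\mathcal S_1,\dots,\mathcal S_{N_c}\subset\mathcal K$, with $N_c\ge2$. The signal is in class $c$ at time $t$ if $S(t)\in\mathcal S_c$. Two cases are of particular interest.

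- *Stationary classes.* Each $\mathcal S_c$ is a single point. This is the model of [19].
- *Coherence classes.* Fix a set $\mathcal M$ of indices $(j,p,q)$ with $\sigma_j>0$. Let $\mathcal S_c$ consist of all $A\in\mathcal K$ whose coherences $A_j^{(p,q)}/(A_j^{(p,p)}A_j^{(q,q)})^{1/2}$ take prescribed values on $\mathcal M$. The amplitudes and the remaining coherences are unknown.

We wish to identify the class at a rescaled time $u\in(0,1)$. A *window* is a closed interval $w\subset[0,1]$ with $u$ in its interior. Its length is $|w|$, and $I(w)=\{t\in\{1,\dots,T\}:t/T\in w\}$. A rule $\hat C$ is a possibly randomised function of the whole signal. Its risk is

$$R_T(\hat C;c,w)=\sup\big\{\Pr\nolimits_S(\hat C\ne c):\ S\text{ admissible},\ S(t)\in\mathcal S_c\text{ for all }t\in I(w)\big\}.$$

Outside the window the path is restricted only by admissibility.

The rule is not told the window. Instead we fix any family $\mathcal W$ of windows and bounded functions $\Phi_c:\mathcal W\to[0,\infty)$. We call the profile $\Phi$ *attainable* if one sequence of rules satisfies

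$$R_T(\hat C_T;c,w)\le\exp\{-T\Phi_c(w)+o(T)\}\quad\text{uniformly in }c\text{ and }w\in\mathcal W. \tag{2}$$

The answer will be expressed through

$$B_{cg}(s)=\min_{A\in\mathcal S_c,\ A'\in\mathcal S_g}\beta_s(A,A'),\qquad \Gamma=\min_{c\ne g}\ \max_{0\le s\le1}B_{cg}(s).$$

### 3.1 Training Data

The classes need only be known approximately. The rule takes as input sets $\hat{\mathcal S}_c$ within Hausdorff distance $\delta=\delta_T$ of $\mathcal S_c$, where $\delta_T\to0$ is known and may decrease arbitrarily slowly. If the classes are known, take $\hat{\mathcal S}_c=\mathcal S_c$. If they are estimated from independent training signals, our upper bounds hold conditionally on the training data whenever this accuracy is achieved.

### 3.2 Selection of Representative Spectra

Let $\mathcal N\subset\mathcal K$ be a $\delta$-net of minimal size, and let $\mathcal N_c$ consist of its points within $2\delta$ of $\hat{\mathcal S}_c$. Every point of $\mathcal S_c$ is then within $\delta$ of $\mathcal N_c$, and every point of $\mathcal N_c$ is within $3\delta$ of $\mathcal S_c$. Put $L=1+\lfloor v_T/\delta\rfloor$. Enlarging $\delta_T$ if necessary, while keeping $\delta_T\to0$, we may assume that

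$$L\,(1+\log|\mathcal N|)=o(T). \tag{3}$$

For an interval $I$, let $\Theta_c(I)$ be the set of step functions $\theta:I\to\mathcal N_c$ with at most $L$ pieces. We inflate each of them to a path $\theta^+$ by setting

$$\theta_j^+(k)=\begin{cases}\theta_j(k)+\min(2\delta,e_j)\,\mathbf I,&k\in I,\\ e_j\mathbf I,&k\notin I.\end{cases}$$

The inflation absorbs both the approximation error and the wavelets that reach into $I$ from an unknown neighbouring class. Let $q_\theta$ be the $N(0,\Sigma_I[\theta^+])$ density, and define

$$Q_{c,I}=\max_{\theta\in\Theta_c(I)}q_\theta\big((\mathbf X_t)_{t\in I}\big).$$

If $I$ is empty, put $Q_{c,I}=1$.

### 3.3 Classification

A *candidate* is a pair $(c,w)$. Many windows give the same set $I(w)$. For each class and each such set we retain one window, chosen so that $\Phi_c(w)$ is within $1/T$ of its supremum over these windows. This leaves $O(T^2)$ candidates. For $c\ne g$ we say that $(c,w)$ *beats* $(g,w')$ if

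$$\log Q_{c,I}+T\Phi_c(w)>\log Q_{g,I}+T\Phi_g(w'),\qquad I=I(w)\cap I(w'). \tag{4}$$

Two candidates are thus compared only where their claims conflict. The rule returns the class of a candidate that beats every candidate from the other classes. Since (4) is antisymmetric, at most one class can qualify.

**Proposition 1** *Under Assumptions 1 and 2, a profile $\Phi$ is attainable if and only if, for all $c\ne g$ and all $w,w'\in\mathcal W$, there is an $s\in[0,1]$ with*

$$s\,\Phi_c(w)+(1-s)\,\Phi_g(w')\ \le\ |w\cap w'|\;B_{cg}(s). \tag{5}$$

*When (5) holds, the rule above attains $\Phi$. When it fails, no rule satisfies (2), even along a subsequence and even if only piecewise constant paths with at most three jumps are considered.*

The proof is in the Appendix. Taking a single window gives the sharp form of the consistency result in [19].

**Proposition 2** *Under Assumptions 1 and 2, for each fixed window $w$,*

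$$\inf_{\hat C}\ \max_c\ R_T(\hat C;c,w)=\exp\{-T|w|\,\Gamma+o(T)\},$$

*and this rate is attained by choosing the class that maximises $Q_{c,I(w)}$. Moreover, $\Gamma>0$ if and only if the sets $\mathcal S_c$ are pairwise disjoint.*

The proof is in the Appendix. Coherence classes are disjoint as soon as each pair differs in one prescribed coherence. The separation condition of [19] therefore gives an error that is exponentially small in $T$, even with unknown, drifting amplitudes.

**Note** Nondegeneracy is needed only for the exact constant. If every $\sigma_j$ is zero, add to the data an independent signal with $S_1=\mathbf I$ and $S_j=0$ for $j>1$. This translates all classes by the same element, and Proposition 2 then gives an exponentially small error for any disjoint closed classes.

The procedure is summarised below.

> **Input:** the signal, the sets $\hat{\mathcal S}_c$, the bounds $\sigma_j,e_j,v_T$, the accuracy $\delta_T$ and a profile $\Phi$.
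>
> 1. Form the nets $\mathcal N_c$ and the list of candidates.
> 2. **For** each pair of candidates from different classes, evaluate (4).
> 3. Look for a candidate that wins all of its comparisons.
>
> **Output:** the class of that candidate, or class 1 if there is none.

Algorithm 1: Dynamic classification by comparison of windows.

## 4 Examples

### 4.1 Example with Unknown Gains and Spectral Shape

Consider separable spectra $A_j=\lambda_j\mathbf G$. The shape $\lambda$ ranges over all sequences with $\underline\lambda_j\le\lambda_j\le\bar\lambda_j$, where $\underline\lambda\ge0$ is not identically zero and $\bar\lambda$ is summable. The symmetric matrix $\mathbf G$ has eigenvalues in $[1/K,K]$. Both $\lambda$ and $\mathbf G$ are unknown and may drift. Class $c$ imposes one further constraint, of one of two kinds.

(i) $P=2$, and $\mathbf G$ has correlation $\tanh\zeta_{c,1}$, where $\zeta_{c,1}\in\mathbb R$. Here we put $r=1$.

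(ii) The channels form two fixed groups, the smaller of size $r$. The canonical correlations of $\mathbf G$ between the groups are $\tanh\zeta_{c,1}\ge\dots\ge\tanh\zeta_{c,r}\ge0$.

Case (i) describes two sensors with unknown gains. Case (ii) describes two multi-axis sensors with unknown calibration and orientation. These classes are compact and lie in $\mathcal K$ with $\sigma_j=\underline\lambda_j/K$ and $e_j=K\bar\lambda_j$.

**Proposition 3** *In either case, if $\log K\ge\max_{c,i}|\zeta_{c,i}|$, then*

$$\max_sB_{cg}(s)=B_{cg}(\tfrac12)=\sum_{i=1}^r\log\cosh\frac{\zeta_{c,i}-\zeta_{g,i}}2 .$$

The proof is in the Appendix. In [19] the Fisher-z transform serves to make estimates approximately Gaussian. Here the Fisher-z differences determine the optimal error exactly, to exponential order. For instance, two classes with coherences $0.6$ and $-0.6$ have minimax error $0.8^{\,n+o(n)}$, where $n=T|w|$.

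### 4.2 Example with Unknown Switching Times

Keep the classes of Proposition 3, and suppose only that the run containing $u$ has rescaled length at least $\tau$, where $0<\tau\le\min(u,1-u)$. Let $\mathcal W_\tau$ be the family of windows of length $\tau$. Write $d(w)$ for the distance from $u$ to the nearer end of $w$.

**Proposition 4** *For these classes, the profile $\Phi_c(w)=2d(w)\Gamma$ on $\mathcal W_\tau$ is attainable. For every $d\in(0,\tau/2]$,*

$$\inf_{\hat C}\ \max_c\ \max_{w\in\mathcal W_\tau:\ d(w)=d}R_T(\hat C;c,w)=\exp\{-2d\,\Gamma T+o(T)\}.$$

*If $\mathcal W$ is instead the family of all windows, no everywhere positive profile is attainable.*

The proof is in the Appendix. One rule is thus minimax at all distances up to $\tau/2$ from the nearest switch, and some lower bound on the run length is indispensable.

### 4.3 Example in which Drift is Costly

In $\Gamma$, the minimum over spectra is taken before the maximum over $s$, and the order matters. Let $\mathcal S_1=\{A\}$ and $\mathcal S_2=\{\gamma A,A/\gamma\}$ with $\gamma>1$, taking $\mathcal K$ to contain all three. Then

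$$\beta_s(A,\gamma A)=\tfrac P2\{\log(1-s+s\gamma)-s\log\gamma\}=\beta_{1-s}(A,A/\gamma).$$

By concavity, $\Gamma=\beta_{1/2}(A,\gamma A)$, which is asymptotic to $\frac P4\log\gamma$ as $\gamma\to\infty$. Each of the two stationary alternatives has Chernoff information asymptotic to $\frac P2\log\gamma$. Movement within a class can therefore almost halve the exponent of the least favourable stationary pair.

## 5 Discussion and Future Work

For Gaussian signals under Assumptions 1 and 2, we have determined exactly which exponential error guarantees are possible in dynamic classification. Several questions remain. The $o(T)$ terms are not quantified, so the results do not cover the fixed-$T$ limit in Proposition 2 of [19]. The exact constants rely on Gaussian innovations, and closed forms were found only for separable spectra. Finally, Algorithm 1 searches over a very large set of step functions, and we have not studied it numerically. A fast rule with the same exponents would be valuable.

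## Appendix

### Preliminary Results

Let $\mathcal K^+$ be defined like $\mathcal K$, with $2e_j$ in place of $e_j$. Write $\mathsf T_m(f)$ for the block Toeplitz covariance matrix of $m$ observations with spectral density $f$, and $\|\cdot\|_1$ for the trace norm.

We use the matrix Szegő theorem [9, 25]: if $f$ is an integrable spectral density matrix and $\log\det f$ is integrable, then $m^{-1}\log\det\mathsf T_m(f)\to(2\pi)^{-1}\int\log\det f$.

We also use the following Gaussian identity. If $p$ and $p'$ are centred Gaussian densities with covariances $\Sigma$ and $\Sigma'$, then

$$-\log\int p^s\,p'^{\,1-s}=\tfrac12\big\{\log\det((1-s)\Sigma+s\Sigma')-(1-s)\log\det\Sigma-s\log\det\Sigma'\big\}. \tag{6}$$

**Lemma 1** *The function $h$ is uniformly continuous on $\mathcal K^+$. For any sequence $v'_T=o(T)$,*

$$\log\det\Sigma_I[S]=\sum_{t\in I}h(S(t))+o(T),$$

*uniformly over intervals $I\subset\{1,\dots,T\}$ and $\mathcal K^+$-valued paths whose total variation on $I$ is at most $v'_T$.*

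**Proof.** *Step 1: continuity of the determinant.* Put $\phi=\sum_j\sigma_j|\hat\psi_j|^2$ and

$$\kappa(\eta)=\frac P{2\pi}\int\log(1+\eta/\phi),\qquad \varepsilon(x)=\inf_{\eta>0}\{x/\eta+\kappa(\eta)\}.$$

Since $\phi$ dominates a nonzero nonnegative trigonometric polynomial, $\kappa(\eta)\to0$ as $\eta\to0$. Hence $\varepsilon$ is concave and nondecreasing, with $\varepsilon(0+)=\varepsilon(0)=0$.

Let $y_1,\dots,y_m$ be orthonormal eigenvectors of the scalar matrix $\mathsf T_m(\phi)$. The eigenvalues are $(2\pi)^{-1}\int\phi|\hat y_i|^2$, and $\sum_i|\hat y_i(\omega)|^2=m$. Jensen's inequality for the convex function $x\mapsto\log(1+\eta/x)$ therefore gives

$$\log\det\{\mathbf I+\eta\,\mathsf T_m(\phi\mathbf I)^{-1}\}\le m\kappa(\eta).$$

Now let $U,U'$ have order $nP$, with $n\le T$. Suppose that each dominates a block diagonal matrix whose blocks have the form $\mathsf T_m(\phi\mathbf I)$. By concavity of $\log\det$ and monotonicity of eigenvalues,

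$$\log\det U\le\log\det(U'+\eta\mathbf I)+\frac{\|U-U'\|_1}\eta\le\log\det U'+T\kappa(\eta)+\frac{\|U-U'\|_1}\eta .$$

By symmetry,

$$|\log\det U-\log\det U'|\le T\varepsilon(\|U-U'\|_1/T). \tag{7}$$

*Step 2: constant paths.* Put $h_m(A)=m^{-1}\log\det\mathsf T_m(f_A)$. By (1), $\|\mathsf T_m(f_A)-\mathsf T_m(f_{A'})\|_1\le mP\|A-A'\|$. So (7), with $T=m$, gives

$$|h_m(A)-h_m(A')|\le\varepsilon(P\|A-A'\|).$$

The $h_m$ are thus equicontinuous on the compact set $\mathcal K^+$, and they converge pointwise to $h$. Consequently they are uniformly bounded, they converge uniformly, and $h$ has the same modulus of continuity.

*Step 3: general paths.* Choose $m=m_T\to\infty$ with $m(1+v'_T)=o(T)$. Cut $I$ into blocks of length $m$, the last possibly shorter. Let block $i$ have length $m_i$ and first point $t_i$, and put $D=\bigoplus_i\mathsf T_{m_i}(f_{S(t_i)})$. Both $\Sigma_I[S]$ and $D$ are sums over wavelets $(j,k)$, as in (1).

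First consider the wavelets whose support lies within one block. Their contributions to the two matrices differ in trace norm by at most

$$P\sum_i\ \sum_{k\in\text{block }i}\|S(k)-S(t_i)\|\le Pmv'_T=o(T).$$

Next consider the remaining wavelets. Within a block, those of scale $j$ touch at most $\min(m,2N_j)$ time points, and $\sum_k\psi_{j,t-k}^2=1$ at each point. Their contribution to either matrix is therefore positive semidefinite, with trace at most

$$(T/m+1)\,2P\sum_je_j\min(m,2N_j).$$

This is $o(T)$ by dominated convergence.

Thus $\|\Sigma_I[S]-D\|_1=o(T)$. Since $\Sigma_I[S]\succeq\mathsf T_{|I|}(\phi\mathbf I)$ by (1), inequality (7) and Step 2 give

$$\log\det\Sigma_I[S]=\sum_im_i\,h(S(t_i))+o(T).$$

By concavity of $\varepsilon$, this sum differs from $\sum_{t\in I}h(S(t))$ by at most $T\varepsilon(Pmv'_T/T)=o(T)$. □

Apply Lemma 1 to the three determinants in (6), using the linearity of (1). For two such paths, with densities $p_S$ and $p_{S'}$ on $I$, we obtain

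$$-\log\int p_S^s\,p_{S'}^{1-s}=\sum_{t\in I}\beta_s(S(t),S'(t))+o(T),\quad\text{uniformly in }s\in[0,1]. \tag{8}$$

**Lemma 2** *Uniformly over $c\neq g$, $s\in[0,1]$, $x\in\mathbb R$, intervals $I\subset\{1,\dots,T\}$ and admissible paths with $S(t)\in\mathcal S_c$ on $I$,*

$$\Pr\nolimits_S(Q_{c,I}\le e^xQ_{g,I})\le\exp\{(1-s)x-|I|\,B_{cg}(s)+o(T)\}.$$

**Proof.** The case of empty $I$ is immediate. Otherwise, partition $I$ from left to right, starting a new piece whenever the variation accumulated since the start of the current piece exceeds $\delta$. There are at most $L$ pieces. On each piece, choose a point of $\mathcal N_c$ within $\delta$ of the first value of $S$. This defines $\theta\in\Theta_c(I)$ with $\|S(t)-\theta(t)\|\le2\delta$ on $I$.

Both $S_j(t)$ and $\theta_j(t)$ lie between $0$ and $e_j\mathbf I$, so their difference has norm at most $\min(2\delta,e_j)$. Hence $S_j(k)\preceq\theta^+_j(k)$ for every $j$ and every $k\in\mathbb Z$, and so $\Sigma_I[S]\preceq\Sigma_I[\theta^+]$. Comparing the two Gaussian densities gives the pointwise bound

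$$p_S\le\left(\frac{\det\Sigma_I[\theta^+]}{\det\Sigma_I[S]}\right)^{1/2}q_\theta .$$

The path $\theta^+$ lies in $\mathcal K^+$ and has variation $O(L)=o(T)$ on $I$. On $I$ it is within $2\delta+\sum_j\min(2\delta,e_j)=o(1)$ of $S$. Lemma 1 therefore yields

$$p_S\le e^{o(T)}Q_{c,I}. \tag{9}$$

Now take any $\theta\in\Theta_c(I)$ and $\theta'\in\Theta_g(I)$. On $I$, the values of $\theta^+$ and $\theta'^+$ are within $o(1)$ of $\mathcal S_c$ and $\mathcal S_g$ respectively. By (8) and the uniform continuity of $h$,

$$\int q_\theta^s\,q_{\theta'}^{1-s}\le\exp\{-|I|\,B_{cg}(s)+o(T)\}.$$

By (3), each set of step functions has at most $(eT/L)^L|\mathcal N|^L=e^{o(T)}$ elements. Summing over pairs shows that $\int Q_{c,I}^sQ_{g,I}^{1-s}$ obeys the same bound.

On the event in the lemma, $Q_{c,I}\le e^{(1-s)x}Q_{c,I}^sQ_{g,I}^{1-s}$. Integrating (9) over this event completes the proof. □

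### Proof of Proposition 1

**Sufficiency.** Suppose that the path is in class $c$ on $I(w)$. Replacing $w$ by its retained representative leaves $I(w)$ unchanged and lowers $T\Phi_c(w)$ by at most one. We may therefore assume that $(c,w)$ is a candidate.

Let $(g,w')$ be a candidate with $g\ne c$, and let $s$ satisfy (5). The overlap $I=I(w)\cap I(w')$ has at least $T|w\cap w'|-1$ points. Apply Lemma 2 with $x=T\{\Phi_g(w')-\Phi_c(w)\}$. The probability that $(c,w)$ fails to beat $(g,w')$ is at most

$$\exp\big[T\{(1-s)(\Phi_g(w')-\Phi_c(w))-|w\cap w'|B_{cg}(s)\}+o(T)\big]\le\exp\{-T\Phi_c(w)+o(T)\}.$$

A union bound over the $O(T^2)$ opponents proves (2).

**Necessity.** Suppose that (5) fails for some $c,g,w,w'$. Write $x=\Phi_c(w)$, $y=\Phi_g(w')$ and $\ell=|w\cap w'|>0$.

*Step 1: two pairs of spectra suffice.* For each $(A,A')\in\mathcal S_c\times\mathcal S_g$, the function

$$s\mapsto\ell\beta_s(A,A')-sx-(1-s)y$$

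is continuous and concave. It is therefore nonnegative on a compact interval, possibly empty. Because (5) fails, these intervals have no common point, so two of them are disjoint (possibly one empty interval taken twice). Denote the corresponding pairs by $(A^1,A'^1)$ and $(A^2,A'^2)$, and the functions by $F_1$ and $F_2$. By compactness, $\min(F_1,F_2)\le-\eta$ on $[0,1]$ for some $\eta>0$.

The convex set $\{(a_1,a_2):a_1\le F_1(s),\ a_2\le F_2(s)\text{ for some }s\}$ is thus disjoint from $(-\eta,\infty)^2$. A separating line gives $\alpha\in[0,1]$ with $\alpha F_1+(1-\alpha)F_2\le-\eta$. In other words,

$$G(s):=\ell\{\alpha\beta_s(A^1,A'^1)+(1-\alpha)\beta_s(A^2,A'^2)\}<sx+(1-s)y\quad\text{for all }s\in[0,1]. \tag{10}$$

The function $G$ is concave and continuous, with $G(0)=G(1)=0$. It is continuously differentiable on $(0,1)$, because the $s$-derivative of $\log\det\{(1-s)f_A+sf_{A'}\}$ is bounded in absolute value by $P/\min(s,1-s)$.

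*Step 2: two paths.* Let $I=I(w)\cap I(w')$. On the first $\lfloor\alpha|I|\rfloor$ points of $I$, set $(S,S')=(A^1,A'^1)$. On the rest of $I$, set $(S,S')=(A^2,A'^2)$.

On each side of $I$, at most one of $I(w)$ and $I(w')$ extends beyond $I$. Give both paths the same constant value on that whole side. Take this value from $\mathcal S_c$ if $I(w)$ extends there, and from $\mathcal S_g$ otherwise.

Each path has at most three jumps and so is admissible. The path $S$ is in class $c$ on $I(w)$, and $S'$ is in class $g$ on $I(w')$. Let $p$ and $p'$ be their densities on $\{1,\dots,T\}$. The paths agree outside $I$, so (8) gives

$$\Lambda(s):=\log\int p^sp'^{\,1-s}=-TG(s)+o(T).$$

*Step 3: tilting.* Fix $s\in(0,1)$. Put $\pi_s=p^sp'^{\,1-s}e^{-\Lambda(s)}$ and $Z=\log(p/p')$. For small $|z|$,

$$E_{\pi_s}e^{zZ}=\exp[-T\{G(s+z)-G(s)\}+o(T)].$$

Markov's inequality, with small $z$ of either sign, shows that $Z/T\to-G'(s)$ in $\pi_s$-probability. Now $p/\pi_s=e^{(1-s)Z+\Lambda(s)}$ and $p'/\pi_s=e^{-sZ+\Lambda(s)}$. Hence any event of $\pi_s$-probability at least $1/2$ has probability at least $e^{-Tx(s)-o(T)}$ under $S$, and at least $e^{-Ty(s)-o(T)}$ under $S'$, where

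$$x(s)=G(s)+(1-s)G'(s),\qquad y(s)=G(s)-sG'(s).$$

The same holds for events that involve independent randomisation.

Suppose that a sequence of rules satisfies (2) along some subsequence. For infinitely many of these $T$, the same one of the events $\{\hat C_T\ne c\}$ and $\{\hat C_T=c\}$ has $\pi_s$-probability at least $1/2$. The first event is an error under $S$, and the second is an error under $S'$. Hence, for every $s\in(0,1)$,

$$x\le x(s)\quad\text{or}\quad y\le y(s).$$

Each alternative defines a relatively closed subset of $(0,1)$. The two subsets are disjoint, since $s\,x(s)+(1-s)y(s)=G(s)$ and (10) holds. By connectedness, one of them is all of $(0,1)$.

Concavity gives $x(s)\le G(s)/s$, which tends to $0$ as $s\to1$. It also gives $y(s)\le G(s)/(1-s)$, which tends to $0$ as $s\to0$. Therefore $x=0$ or $y=0$. This contradicts (10) at $s=1$ or at $s=0$. □

### Proof of Proposition 2

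Take $\mathcal W=\{w\}$ and $\Phi_c(w)=x$ for all $c$. Condition (5) becomes $x\le|w|\Gamma$, and (4) becomes a comparison of the values $Q_{c,I(w)}$. Proposition 1, including its statement about subsequences, gives the first two claims.

If two classes intersect, then $B_{cg}\equiv0$ and $\Gamma=0$. For the converse we show that $f_A$ determines $A$. This is the linear independence property of [16], which we verify for summable sequences.

Let $H$ be the squared gain of the low-pass filter. It is a trigonometric polynomial with $H(0)=2$ and $H(\pi)=0$, and

$$|\hat\psi_1(\omega)|^2=H(\omega+\pi),\qquad|\hat\psi_{j+1}(\omega)|^2=H(\omega)|\hat\psi_j(2\omega)|^2.$$

Suppose that $F=\sum_jx_j|\hat\psi_j|^2$ vanishes almost everywhere, where $\sum_j|x_j|<\infty$. Write $F(\omega)=x_1H(\omega+\pi)+H(\omega)\tilde F(2\omega)$ with $\tilde F=\sum_jx_{j+1}|\hat\psi_j|^2$. Almost everywhere,

$$0=H(\omega+\pi)F(\omega)-H(\omega)F(\omega+\pi)=x_1\{H(\omega+\pi)^2-H(\omega)^2\}.$$

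Thus $x_1=0$ and $\tilde F=0$ almost everywhere. By induction, every $x_j$ is zero.

Applying this entrywise shows that $A\ne A'$ implies $f_A\ne f_{A'}$ on a set of positive measure. Strict concavity of $\log\det$ then gives $\beta_{1/2}(A,A')>0$. By Lemma 1, $\beta_{1/2}$ is continuous, so its minimum over two disjoint compact classes is positive. □

### Proof of Proposition 3

Write $\Delta_i=\zeta_{c,i}-\zeta_{g,i}$ and $\Gamma_{cg}=\sum_i\log\cosh(\Delta_i/2)$.

**Upper bound for all $s$.** Use the same shape $\lambda$ in both classes. For class $c$, pair $r$ channels of the first group with $r$ of the second, and give the $i$th pair the covariance

$$\begin{pmatrix}\cosh\zeta_{c,i}&\sinh\zeta_{c,i}\\ \sinh\zeta_{c,i}&\cosh\zeta_{c,i}\end{pmatrix}.$$

Take the identity on the remaining channels, and call the result $\mathbf G_c$. Its eigenvalues are $e^{\pm\zeta_{c,i}}$ and $1$, so it is allowed in class $c$. The eigenvalues of $\mathbf G_c^{-1}\mathbf G_g$ are $e^{\pm\Delta_i}$ and $1$. Hence

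$$B_{cg}(s)\le\tfrac12\sum_i\log\{1+2s(1-s)(\cosh\Delta_i-1)\}\le\Gamma_{cg}. \tag{11}$$

**Lower bound at $s=1/2$.** For positive definite $U$ and $V$, let $\mathbf d(U,V)$ be the decreasingly ordered vector of logarithms of the eigenvalues of $U^{-1}V$. Put $\Xi(\mathbf x)=\frac12\sum_i\log\cosh(x_i/2)$. Then $\beta_{1/2}(A,A')$ is the average over frequencies of $\Xi(\mathbf d(f_A,f_{A'}))$.

At almost every frequency, $U=f_A(\omega)$ and $V=f_{A'}(\omega)$ have the correlations prescribed for classes $c$ and $g$. It therefore suffices to prove that $\Xi(\mathbf d(U,V))\ge\Gamma_{cg}$.

In case (i), write

$$U=a\begin{pmatrix}x\cosh\zeta_{c,1}&\sinh\zeta_{c,1}\\ \sinh\zeta_{c,1}&x^{-1}\cosh\zeta_{c,1}\end{pmatrix}$$

with $a,x>0$. Write $V$ in the same way, with $b$, $y$ and $\zeta_{g,1}$. Then

$$\det(U+V)=a^2+b^2+ab\Big\{\Big(\frac xy+\frac yx\Big)\cosh\zeta_{c,1}\cosh\zeta_{g,1}-2\sinh\zeta_{c,1}\sinh\zeta_{g,1}\Big\}\ge4ab\cosh^2\frac{\Delta_1}2 .$$

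Since $\Xi(\mathbf d(U,V))=\frac12\log\{\det(U+V)/(4ab)\}$, the claim follows.

In case (ii) we use the Gel'fand–Naimark theorem [1, Theorem III.4.5]. For invertible matrices $Y,Y'$ with decreasingly ordered singular values $\mathbf s(\cdot)$, it states that $\log\mathbf s(YY')-\log\mathbf s(Y')\prec\log\mathbf s(Y)$, where $\prec$ denotes majorisation. The vector $\mathbf d$ is invariant under congruence. Reducing $V$ to the identity and applying the theorem to square roots gives, for all positive definite $U,V,W$,

$$\mathbf d(U,W)-\mathbf d(V,W)\prec\mathbf d(U,V),\qquad \mathbf d(U,W)-\mathbf d(U,V)\prec\mathbf d(V,W).$$

Let $\mathbf J$ be diagonal, with $+1$ on the first group and $-1$ on the second. Put $U^*=\mathbf JU\mathbf J$ and $V^*=\mathbf JV\mathbf J$. A block diagonal congruence commutes with $\mathbf J$ and reduces $U$ to $\mathbf G_c$, and $\mathbf J\mathbf G_c\mathbf J=\mathbf G_c^{-1}$. Therefore

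$$\mathbf d(U,U^*)=2(\zeta_{c,1},\dots,\zeta_{c,r},0,\dots,0,-\zeta_{c,r},\dots,-\zeta_{c,1}),$$

and likewise for $V$. Now $\mathbf d(U,U^*)-\mathbf d(V,V^*)=\mathbf x+\mathbf y$, where

$$\mathbf x=\mathbf d(U,U^*)-\mathbf d(V,U^*)\prec\mathbf d(U,V),$$

$$\mathbf y=\mathbf d(V,U^*)-\mathbf d(V,V^*)\prec\mathbf d(V^*,U^*)=\mathbf d(V,U).$$

The function $\Xi$ is convex and permutation invariant, so it is monotone under $\prec$. It is also even, so $\Xi(\mathbf d(V,U))=\Xi(\mathbf d(U,V))$. Hence

$$\Gamma_{cg}=\Xi\Big(\frac{\mathbf x+\mathbf y}2\Big)\le\frac{\Xi(\mathbf x)+\Xi(\mathbf y)}2\le\Xi(\mathbf d(U,V)).\qquad\square$$

### Proof of Proposition 4

Two windows of equal length satisfy $|w\cap w'|\ge d(w)+d(w')$. Indeed, one of them supplies the left end of the overlap and the other supplies the right end. By Proposition 3, $B_{cg}(1/2)\ge\Gamma$ for all $c\ne g$. So (5) holds with $s=1/2$ for the profile $2d(w)\Gamma$, which is therefore attainable.

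The windows $[u-d,\,u-d+\tau]$ and $[u+d-\tau,\,u+d]$ overlap in an interval of length $2d$. By Proposition 1, a constant profile $x$ on these two windows is attainable, even along a subsequence, only if $x\le2d\Gamma$. This proves the minimax formula.

Finally, suppose that an everywhere positive profile is attainable on the family of all windows. Since $\Phi_c(w)>0$ and $B_{cg}(1)=0$, condition (5) must hold with some $s<1$. By (11),

$$\Phi_g(w')\le|w|\,\frac{B_{cg}(s)}{1-s}\le|w|\sum_i(\cosh\Delta_i-1).$$

Letting $|w|\to0$ gives $\Phi_g(w')=0$, a contradiction. □
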